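\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Prob}{Pr}
\DeclareMathOperator{\rlz}{rlz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of the Distortion-Minimizing Power Allocation in Gaussian Layered Broadcast Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is sent in superimposed refinement layers over a single-antenna slowly fading channel whose gain is known only to the receiver.
The division of power among the layers that minimizes the expected distortion was found by Ng, G\"und\"uz, Goldsmith and Erkip, and by Tian, Steiner, Shamai and Diggavi, with separate derivations for discrete and continuous fading.
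We give one short proof that covers every fading distribution not concentrated at zero, at any positive power and bandwidth ratio.
The unknown is taken to be the gain at which each increment of rate becomes decodable.
Once power is given a price, each increment can be optimized alone, and the resulting gains are automatically in decoding order.
Integrating one scalar inequality then proves optimality and uniqueness among all layered allocations.
The finite-state solution follows by substitution.
So do the known differential equations, when the active layers fill a bounded interval near which the fading density is continuously differentiable.
We also show that, as the bandwidth ratio vanishes, the optimal allocation converges to one that maximizes the expected rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{W}{hen} a source must be reconstructed after a single fading block, a transmitter that does not know the channel gain cannot match its rate to the channel.
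It can instead superimpose several codewords, so that a stronger channel decodes more of them \cite{cover72,shamai03}.
A Gaussian source is successively refinable \cite{equitz91}, so the distortion then depends only on the total decoded rate.
What remains is to divide the power among the layers so that the expected distortion is smallest.

This problem is solved by Ng, G\"und\"uz, Goldsmith and Erkip in \cite{ng09}.
Their main result, which is developed over several sections rather than stated as a numbered theorem, describes the optimal allocation.
The upper layers are filled up to ceilings that do not depend on the total power.
Under continuous fading, when the active layers form one interval, the ceiling and the minimum distortion are given by two linear differential equations.
The derivation solves a two-layer problem by the Karush-Kuhn-Tucker (KKT) conditions, extends it to $M$ layers by a recursion with backtracking, and lets the spacing of the layers shrink to zero.
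In \cite{tian08}, Tian, Steiner, Shamai and Diggavi take the rates as the variables.
They obtain an $O(M)$ algorithm for discrete fading, and they treat continuous fading by the calculus of variations.
Both works are reviewed in \cite[Sec.~6.3]{tajer21}.
In both, the unknown is a function of the channel gain that is constrained to be monotone, and one has to determine where this constraint binds.

In this paper we solve for the inverse function, the decoding threshold as a function of the accumulated rate.
The monotonicity constraint can then be dropped, because the unconstrained minimizer satisfies it.
The proof consists of a change of variable (Lemma~\ref{lem:thr}), a scalar minimization (Lemma~\ref{lem:scalar}), and one integration (Theorem~\ref{thm:main}).
It uses no KKT or Euler-Lagrange conditions, no recursion over layers, and no passage from discrete to continuous fading.
It needs neither a density nor an assumption on the set of active layers.
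The allocations for finite-state and smooth fading are due to \cite{ng09,tian08}; our contribution is the proof, and the single formula it gives for all fading distributions.

Several ingredients have precedents.
Cutting the power into thin slices and assigning each slice greedily is the marginal utility method of Tse \cite{tse99}, which is applied to the expected rate in \cite{yoo12}.
The expected distortion is not additive over power slices, so we slice the rate instead, as Hanly and Tse do in a multiaccess power minimization \cite{hanly98}.
The finite-layer form of our power identity appears in \cite{ng09,tian08}.
The closest use of thresholds as variables is by Shaqfeh, Mesbah and Alnuweiri \cite{shaqfeh12}, who optimize finitely many layers of prescribed rates under Rayleigh fading through a dual problem; see also \cite{mahmood26}.
Optimizing each increment separately is also the idea of the demand profile in nonlinear pricing \cite{wilson93}.
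The multiplier argument is that of Everett \cite{everett63}, and the ordering of the minimizers is an elementary case of \cite{topkis78}.
None of these optimization results is assumed below.

Section~\ref{sec:model} sets up the model.
Sections~\ref{sec:thr} and~\ref{sec:opt} contain the whole proof.
The solution is evaluated for discrete fading in Section~\ref{sec:disc}, for continuous fading in Section~\ref{sec:cont}, and for Rayleigh fading with diversity in Section~\ref{sec:ray}.
Section~\ref{sec:cap} treats small bandwidth ratios, and Section~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

We use the model of \cite{ng09}.
An iid unit-variance complex Gaussian source is sent over the channel $y=Hx+n$, which has unit-variance complex Gaussian noise and power constraint $P>0$.
There are $b>0$ channel uses per source symbol.
The power gain $\Gamma\triangleq|H|^2$ is constant over the block, and the transmitter knows only its distribution.
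We assume throughout that $\Prob\{\Gamma>0\}>0$.
The outage probability of a threshold $\gamma\in(0,\infty]$ is
\begin{align}
F(\gamma)\triangleq\Prob\{\Gamma<\gamma\}.
\end{align}
The function $F$ is nondecreasing and left-continuous, with $F(\infty)=1$.
We set $1/\infty=0$ and measure rates in nats.
A receiver that decodes a total rate $R$ attains the mean squared distortion $e^{-bR}$.

Suppose first that there are $M$ layers, designed for the gains $0<\gamma_1<\dotsb<\gamma_M$.
Let $T_i$ be the total power of layers $i,\dotsc,M$, with $T_{M+1}=0$.
Under successive decoding, layer~$i$ is recovered when $\Gamma\geq\gamma_i$, and its rate is
\begin{align}
R_i=\log\frac{1+\gamma_iT_i}{1+\gamma_iT_{i+1}}
=\int_{T_{i+1}}^{T_i}\frac{dz}{z+1/\gamma_i}.
\end{align}
The integral lets us treat discrete and continuous layers together.
An \emph{allocation} consists of a total power $Q\in(0,P]$ and a nonincreasing function $a:(0,Q)\to(0,\infty)$.
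The slice of power that sees interference $z$ is designed for the gain $a(z)$.
In state $\gamma$, the undecoded power and the decoded rate are
\begin{align}
\label{eq:TR}
T(\gamma)\triangleq\text{length of }\{z:a(z)>\gamma\},
\qquad
R(\gamma)\triangleq\int_{T(\gamma)}^{Q}\frac{dz}{z+1/a(z)}.
\end{align}
Functions that agree almost everywhere (a.e.) are identified, so $T$ determines the allocation.

A step function $a$ gives the $M$-layer scheme, with $T(\gamma_i)=T_{i+1}$.
If the power has a density $\rho=-T'$, the substitution $z=T(s)$ gives the usual rate of a continuum of layers,
$R(\gamma)=\int_0^\gamma s\rho(s)/(1+sT(s))\,ds$.
The realized distortion is $D_{\rlz}(\gamma)\triangleq e^{-bR(\gamma)}$.
We minimize $\E[D]\triangleq\E[D_{\rlz}(\Gamma)]$ over all allocations.

\section{Layered Broadcast Coding in Terms of Decoding Thresholds}
\label{sec:thr}

The receiver decodes the slices in order of decreasing $z$.
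We label each slice by the exponential of the rate decoded before it:
\begin{align}
\label{eq:v}
v(z)\triangleq\exp\int_z^Q\frac{dy}{y+1/a(y)}.
\end{align}
This is a decreasing bijection from $(0,Q)$ onto an interval $(1,V)$, where $V\leq\infty$.
Let $z(v)$ be its inverse, extended by $z(1)=Q$ and $z(V)=0$.
The \emph{threshold function} of the allocation is $\theta(v)\triangleq a(z(v))$ for $1<v<V$, and $\theta(v)\triangleq\infty$ for $v\geq V$.
It is nondecreasing, and by (\ref{eq:TR}),
\begin{align}
\label{eq:inverse}
\theta(v)\leq\gamma\ \text{ if } v<e^{R(\gamma)},\qquad
\theta(v)>\gamma\ \text{ if } v>e^{R(\gamma)},\qquad
T(\gamma)=z\bigl(e^{R(\gamma)}\bigr).
\end{align}
In the variable $v$, both the distortion and the power are additive.

\begin{lemma}
\label{lem:thr}
The threshold function of any allocation satisfies
\begin{align}
\label{eq:additive}
\E[D]=\int_1^\infty b\,v^{-1-b}F\bigl(\theta(v)\bigr)\,dv,
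\qquad
\int_1^\infty\frac{dv}{\theta(v)}\leq P.
\end{align}
Conversely, every nondecreasing $\theta:(1,\infty)\to(0,\infty]$ with $\int_1^\infty dv/\theta(v)=P$ is the threshold function of exactly one allocation, and for this allocation
\begin{align}
\label{eq:z}
z(v)=\frac1v\int_v^\infty\frac{du}{\theta(u)}.
\end{align}
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:inverse}), $e^{-bR(\gamma)}=\int_1^\infty b\,v^{-1-b}\,\ind\{\gamma<\theta(v)\}\,dv$.
Averaging over the gain gives the formula for $\E[D]$.
The integrand in (\ref{eq:v}) is locally bounded above and away from zero, so $v(z)$ and $z(v)$ are locally Lipschitz, and a.e.\ on $(1,V)$,
\begin{align}
\label{eq:ode}
v\,z'(v)=-z(v)-1/\theta(v).
\end{align}
This says that $(vz)'=-1/\theta$. Hence
\begin{align}
\label{eq:power}
\int_1^v\frac{du}{\theta(u)}=Q-v\,z(v)\leq Q\leq P,\qquad 1<v<V,
\end{align}
which proves (\ref{eq:additive}).

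If $\int_1^\infty dv/\theta=P$, then (\ref{eq:power}) forces $Q=P$ and (\ref{eq:z}), so there is at most one allocation.
To construct it, let $V=\sup\{v:\theta(v)<\infty\}$ and define $z$ by (\ref{eq:z}).
On $(1,V)$, this function is locally Lipschitz, satisfies (\ref{eq:ode}), and decreases strictly from $P$ to $0$.
Put $a(z(v))=\theta(v)$.
By (\ref{eq:ode}), the substitution $y=z(u)$ turns $\int_{z(v)}^P dy/(y+1/a(y))$ into $\int_1^v du/u=\log v$.
Thus $a$ has threshold function $\theta$.
\end{IEEEproof}

\section{Optimal Power Allocation}
\label{sec:opt}

\subsection{A Single Increment of Rate}

According to (\ref{eq:additive}), giving an increment $dv$ the threshold $\gamma$ costs distortion in proportion to $F(\gamma)$, and power in proportion to $1/\gamma$.
For a price $\lambda>0$, we therefore consider
\begin{align}
\label{eq:m}
m(\lambda)\triangleq\min_{0<\gamma\leq\infty}\Bigl[F(\gamma)+\frac{\lambda}{\gamma}\Bigr].
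\end{align}

\begin{lemma}
\label{lem:scalar}
Problem (\ref{eq:m}) has a smallest minimizer $g(\lambda)$.
The function $g$ is nondecreasing, and $g(\lambda)\geq\lambda$.
The function $m$ is locally Lipschitz.
At each continuity point of $g$, hence for all but countably many $\lambda$, the minimizer is unique and $m'(\lambda)=1/g(\lambda)$.
\end{lemma}

\begin{IEEEproof}
The objective equals $1$ at $\gamma=\infty$ and exceeds $1$ for $\gamma<\lambda$.
On the compact set $[\lambda,\infty]$ it is lower semicontinuous, so it has a smallest minimizer.
Let $h$ and $h'$ be any minimizers at prices $\lambda<\lambda'$.
Using each of them at the other price gives
\begin{align}
\frac{1}{h'}\leq\frac{m(\lambda')-m(\lambda)}{\lambda'-\lambda}\leq\frac1h.
\end{align}
Thus $h\leq h'$, so $g$ is nondecreasing and every minimizer at $\lambda$ lies in $[g(\lambda),g(\lambda+)]$.
The same two inequalities give the assertions on $m$.
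\end{IEEEproof}

\subsection{Minimum Expected Distortion}

In (\ref{eq:additive}), the weight of the outage probability decays as $v^{-1-b}$, so the relative price of power grows as $v^{1+b}$.
This leads to the threshold function $g(\lambda v^{1+b})$, whose power is
\begin{align}
\label{eq:Pi}
\Pi(\lambda)\triangleq\int_1^\infty\frac{dv}{g(\lambda v^{1+b})}
=\frac1c\int_c^\infty\frac{dt}{g(t^{1+b})},
\qquad c=\lambda^{\frac1{1+b}}.
\end{align}
Since $g(\lambda)\geq\lambda$, we have $\Pi(\lambda)\leq1/(b\lambda)$.
The last expression in (\ref{eq:Pi}) shows that $\Pi$ is continuous and nonincreasing, and strictly decreasing where it is positive.
Some $\gamma>0$ has $F(\gamma)<1$, so $g$ is finite at small prices, and $\Pi(\lambda)\to\infty$ as $\lambda\to0$.
Hence there is exactly one $\lambda_P>0$ with
\begin{align}
\Pi(\lambda_P)=P.
\end{align}
Finally, we define the inverse of $g$ and the \emph{power ceiling} by
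\begin{align}
\Lambda(\gamma)\triangleq\sup\{\lambda>0:g(\lambda)\leq\gamma\},
\qquad
U(\gamma)\triangleq\Pi\bigl(\Lambda(\gamma)\bigr),
\end{align}
with $\sup\emptyset=0$ and $\Pi(0)=\infty$.
Neither function depends on $P$.

\begin{theorem}
\label{thm:main}
For any fading distribution with $\Prob\{\Gamma>0\}>0$, and any $b,P>0$, exactly one allocation minimizes $\E[D]$.
Its threshold function is $\theta^*(v)=g(\lambda_Pv^{1+b})$, and
\begin{align}
\label{eq:Topt}
T^*(\gamma)&=\min\{P,\,U(\gamma)\},\\
\label{eq:Dopt}
D_{\rlz}^*(\gamma)&=\max\{1,\,\Lambda(\gamma)/\lambda_P\}^{-\frac{b}{1+b}},\\
\label{eq:EDopt}
\E[D]^*&=m(\lambda_P)+\lambda_PP.
\end{align}
\end{theorem}

\begin{IEEEproof}
The function $\theta^*$ is nondecreasing and $\int_1^\infty dv/\theta^*=P$, so it defines an allocation by Lemma~\ref{lem:thr}.
Let $\theta$ be the threshold function of any allocation.
By the definition of $m$,
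\begin{align}
\label{eq:key}
F\bigl(\theta(v)\bigr)+\frac{\lambda_Pv^{1+b}}{\theta(v)}\geq m(\lambda_Pv^{1+b}).
\end{align}
Multiply by $b\,v^{-1-b}$, integrate, and use (\ref{eq:additive}):
\begin{align}
\label{eq:bound}
\E[D]+b\lambda_PP\geq\int_1^\infty b\,v^{-1-b}\,m(\lambda_Pv^{1+b})\,dv.
\end{align}
Equality holds for $\theta^*$, which is therefore optimal.
Any optimal $\theta$ must give equality in (\ref{eq:key}) a.e.
Then $\theta=\theta^*$ a.e.\ by Lemma~\ref{lem:scalar}, and the allocations coincide by Lemma~\ref{lem:thr}.

It remains to read off the formulas.
Since $0\leq m\leq1$ and $m'=1/g$ a.e., integration by parts shows that the right side of (\ref{eq:bound}) is $m(\lambda_P)+(1+b)\lambda_PP$. This gives (\ref{eq:EDopt}).
By (\ref{eq:inverse}), the point $v=e^{R(\gamma)}$ satisfies $\lambda_Pv^{1+b}=\max\{\lambda_P,\Lambda(\gamma)\}$, which is (\ref{eq:Dopt}).
By (\ref{eq:z}), $z(v)=\Pi(\lambda_Pv^{1+b})$, and evaluating at the same point gives (\ref{eq:Topt}).
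\end{IEEEproof}

\section{Discrete Fading Distribution}
\label{sec:disc}

Let $\Gamma$ equal $\gamma_i$ with probability $p_i>0$, for $i=1,\dotsc,M$, and zero with the remaining probability $p_0$.
Put $\gamma_0=0$ and $\gamma_{M+1}=\infty$.
On $(\gamma_{i-1},\gamma_i]$, $F$ is constant and $\lambda/\gamma$ decreases, so $g$ takes only the values $\gamma_1,\dotsc,\gamma_{M+1}$.
The allocation of Theorem~\ref{thm:main} is thus an $M$-layer allocation, and $m$ is the lower envelope of the lines
\begin{align}
\label{eq:lines}
\lambda\mapsto p_0+\dotsb+p_{i-1}+\lambda/\gamma_i,\qquad i=1,\dotsc,M+1.
\end{align}

\subsection{Two Layers}

For $M=2$, the first two lines cross at $\lambda_1=p_1/(1/\gamma_1-1/\gamma_2)$, and the last two at $\lambda_2=p_2\gamma_2$.
If $\lambda_2\leq\lambda_1$, then $g$ never equals $\gamma_2$ and the upper layer is unused.
Otherwise $\Lambda(\gamma_1)=\lambda_1$, $g=\gamma_2$ on $(\lambda_1,\lambda_2)$, and $g=\infty$ beyond $\lambda_2$.
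In both cases, (\ref{eq:Pi}) and (\ref{eq:Topt}) give
\begin{align}
T_2^*=\min\biggl\{P,\ \frac1{\gamma_2}
\biggl(\Bigl[\frac{p_2}{p_1}\Bigl(\frac{\gamma_2}{\gamma_1}-1\Bigr)\Bigr]^{\frac1{1+b}}-1\biggr)^{+}\biggr\},
\end{align}
where $x^+=\max\{x,0\}$.
This is the two-layer rule of \cite[Sec.~IV]{ng09}.

\subsection{Multiple Layers}

In general, let $\eta_1<\dotsb<\eta_J<\eta_{J+1}=\infty$ be the gains whose lines form the successive segments of the envelope on $\lambda>0$.
The corners are at
\begin{align}
\lambda_j=\frac{F(\eta_{j+1})-F(\eta_j)}{1/\eta_j-1/\eta_{j+1}},\qquad j=1,\dotsc,J.
\end{align}
We have $\Lambda=0$ below $\eta_1$, and $\Lambda=\lambda_j$ on $[\eta_j,\eta_{j+1})$.
By (\ref{eq:Pi}), the ceilings are
\begin{align}
\label{eq:Udisc}
U(\eta_j)=\frac1{t_j}\sum_{k=j+1}^{J}\frac{t_k-t_{k-1}}{\eta_k},
\qquad t_j\triangleq\lambda_j^{\frac1{1+b}}.
\end{align}
The power $P$ is shared among the layers $\eta_1,\dotsc,\eta_J$ only, and those above $\eta_j$ together receive $\min\{P,U(\eta_j)\}$.

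Formula (\ref{eq:Udisc}) takes the place of the recursion in \cite[Sec.~V]{ng09}.
It can be evaluated in $O(M)$ operations, the complexity attained in \cite{tian08}.
The lines (\ref{eq:lines}) come in order of decreasing slope, and we keep the current envelope on a stack.
Before adding a new line, we remove the top line for as long as the new one is at or below it at the left end of its segment.
Each line is added once and removed at most once, and one backward pass gives all the sums in (\ref{eq:Udisc}).

\subsection{Convex Distortion Cost Functions}

Let an $M$-layer allocation have distortion $D_i$ in state $\gamma_i$, and put $D_0=1$.
Then $\theta=\gamma_i$ between $D_{i-1}^{-1/b}$ and $D_i^{-1/b}$.
Here $V$ is finite, so letting $v\to V$ in (\ref{eq:power}) gives
\begin{align}
\label{eq:region}
Q=\sum_{i=1}^M\frac{D_i^{-1/b}-D_{i-1}^{-1/b}}{\gamma_i}
=-\frac1{\gamma_1}+\sum_{i=1}^M\Bigl(\frac1{\gamma_i}-\frac1{\gamma_{i+1}}\Bigr)D_i^{-1/b}.
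\end{align}
Conversely, every vector with $1\geq D_1\geq\dotsb\geq D_M>0$ is attained with this power, by Lemma~\ref{lem:thr} (or by sending nothing if $Q=0$).
The feasible distortions are therefore the ordered vectors for which (\ref{eq:region}) is at most $P$.
The last expression in (\ref{eq:region}) is convex.
Hence minimizing a convex cost under convex constraints is a convex program, as found in \cite[Sec.~V-D]{ng09}.

\section{Continuous Fading Distribution}
\label{sec:cont}

Where $\Gamma$ has a continuous density $f$, the objective in (\ref{eq:m}) has the derivative
\begin{align}
\label{eq:deriv}
\frac{d}{d\gamma}\Bigl[F(\gamma)+\frac\lambda\gamma\Bigr]=\frac{\phi(\gamma)-\lambda}{\gamma^2},
\qquad \phi(\gamma)\triangleq\gamma^2f(\gamma).
\end{align}
The solution of \cite[Sec.~VII]{ng09} is the case in which $g$ is the inverse of $\phi$ on the relevant range.
We write $\tau\triangleq\phi^{1/(1+b)}$, and we call a gain \emph{active} if it lies in the support of the power distribution $-dT^*$.

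\begin{corollary}
\label{cor:cont}
Suppose the active gains form a bounded interval $[\gamma_P,\gamma_o]$, and $\Gamma$ has a continuously differentiable density $f$ in a neighborhood of this interval.
Then
\begin{align}
\label{eq:ends}
\gamma_of(\gamma_o)=1-F(\gamma_o),\qquad U(\gamma_P)=P.
\end{align}
The cumulative power $T^*$ is $P$ below $\gamma_P$ and $0$ above $\gamma_o$. In between it equals
\begin{align}
\label{eq:Ucont}
U(\gamma)=\frac1{\tau(\gamma)}\int_\gamma^{\gamma_o}\frac{\tau'(s)}{s}\,ds.
\end{align}
The minimum expected distortion is
\begin{align}
\label{eq:EDcont}
\E[D]^*=F(\gamma_P)+D(\gamma_P)=F(\gamma_P)+\gamma_Pf(\gamma_P)(1+\gamma_PP),
\end{align}
where
\begin{align}
\label{eq:Dcont}
D(\gamma)\triangleq\tau(\gamma)^b\biggl[\int_\gamma^{\gamma_o}\frac{f(s)}{\tau(s)^b}\,ds+\frac{\gamma_of(\gamma_o)}{\tau(\gamma_o)^b}\biggr].
\end{align}
\end{corollary}

\begin{IEEEproof}
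Let $\lambda_o\triangleq\sup\{\lambda:g(\lambda)<\infty\}$.
The optimal allocation uses the gains $g(\lambda)$ with $\lambda_P<\lambda<\lambda_o$.
On this range $g$ has no jump, since a jump would leave a gap between active gains.
Each $g(\lambda)$ is a stationary point, so $\phi(g(\lambda))=\lambda$ by (\ref{eq:deriv}).
Thus $g$ is an increasing bijection from $(\lambda_P,\lambda_o)$ onto $(\gamma_P,\gamma_o)$, with inverse $\phi$.
By continuity, $\lambda_P=\phi(\gamma_P)$, $\lambda_o=\phi(\gamma_o)$, and
\begin{align}
\label{eq:Lphi}
\Lambda(\gamma)=\phi(\gamma),\qquad m\bigl(\phi(\gamma)\bigr)=F(\gamma)+\gamma f(\gamma),
\qquad\gamma_P\leq\gamma\leq\gamma_o.
\end{align}
Now $m(\lambda_o)=1$ and $\Pi(\lambda_P)=P$ give (\ref{eq:ends}).
The substitution $t=\tau(s)$ in (\ref{eq:Pi}) gives (\ref{eq:Ucont}).
By (\ref{eq:Dopt}), the realized distortion is $1$ below $\gamma_P$, is $(\tau(\gamma_P)/\tau(\gamma))^b$ on the interval, and is constant above it.
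Its average is the first expression in (\ref{eq:EDcont}), and the second expression is (\ref{eq:EDopt}).
\end{IEEEproof}

Differentiating (\ref{eq:Ucont}) and (\ref{eq:Dcont}) gives the two linear equations of \cite{ng09}:
\begin{align}
\label{eq:odes}
U'=-\kappa\Bigl(U+\frac1\gamma\Bigr),\qquad
D'=b\kappa D-f,\qquad
\kappa\triangleq\frac{\tau'}{\tau}=\frac{2/\gamma+f'/f}{1+b},
\end{align}
with $U(\gamma_o)=0$ and $D(\gamma_o)=\gamma_of(\gamma_o)$.
The optimal power density on the interval is $\rho^*=-U'$.
If $g$ does jump on $(\lambda_P,\lambda_o)$, each jump leaves a band of idle gains, and the allocation is still given by Theorem~\ref{thm:main}.

In \cite{ng09}, the continuous solution is introduced as a limit of discrete ones.
The Appendix shows that it is indeed this limit, although the proof of optimality does not need that fact.

\section{Rayleigh Fading with Diversity}
\label{sec:ray}

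The hypothesis of Corollary~\ref{cor:cont} is easy to check.
Suppose $f$ is continuously differentiable on $(0,\infty)$, and $\phi$ increases strictly from $0$ on $(0,\gamma_*]$ and is nonincreasing afterwards.
By (\ref{eq:deriv}), the objective in (\ref{eq:m}) falls strictly up to the first root of $\phi=\lambda$, if there is one.
It does not fall while $\phi\geq\lambda$, and it falls strictly from then on.
So whenever $g(\lambda)$ is finite, it is that first root, which is at most $\gamma_*$ and is continuous in $\lambda$.
The active gains therefore form a bounded interval for all $b,P>0$.
Since $(F+\gamma f)'=\phi'/\gamma$, the first equation in (\ref{eq:ends}) has only one root in $(0,\gamma_*]$, and this root is $\gamma_o$.
Moreover, $g$ inverts $\phi$ on all of $(0,\lambda_o)$, so (\ref{eq:Ucont}) and (\ref{eq:Lphi}) hold on all of $(0,\gamma_o]$.

The average of $L$ independent Rayleigh power gains of mean $\bar\gamma$ has $\phi(\gamma)\propto\gamma^{L+1}e^{-L\gamma/\bar\gamma}$.
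It meets the condition with $\gamma_*=(L+1)\bar\gamma/L$.
Hence (\ref{eq:ends})--(\ref{eq:Dcont}) give the unique optimum for every diversity order, and $\gamma_o$ depends on neither $b$ nor $P$.
For $L=1$, $\gamma_o=\bar\gamma$.

\section{Small Bandwidth Ratio}
\label{sec:cap}

The functions $g$, $m$ and $\Lambda$ depend only on the fading distribution.
The bandwidth ratio enters (\ref{eq:Topt}) only through $\Pi$.
As $b$ decreases to $0$, the integrand $1/g(\lambda v^{1+b})$ increases a.e.\ to $1/g(\lambda v)$.
Therefore $\Pi(\lambda)$ increases to
\begin{align}
\Pi_0(\lambda)\triangleq\int_1^\infty\frac{dv}{g(\lambda v)}=\frac{1-m(\lambda)}{\lambda}.
\end{align}
The last equality uses $m'=1/g$ and $m(\infty)=1$, which follows from $F(\lambda)\leq m(\lambda)\leq1$.
We set $\Pi_0(0)=\infty$.

\begin{corollary}
Fix $P>0$ and a fading distribution with $\Prob\{\Gamma>0\}>0$.
As $b$ decreases to $0$, $T^*(\gamma)$ increases to $\min\{P,\Pi_0(\Lambda(\gamma))\}$ for every $\gamma$.
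The limit is the cumulative power of an allocation that maximizes the expected rate $\E[R(\Gamma)]$.
\end{corollary}

\begin{IEEEproof}
The convergence follows from (\ref{eq:Topt}).
Like $\Pi$, the function $\Pi_0$ decreases continuously from $\infty$ to $0$.
Choose $\lambda$ with $\Pi_0(\lambda)=P$, and let $\theta_0(v)=g(\lambda v)$.
As in the proof of Theorem~\ref{thm:main}, this defines an allocation with the stated cumulative power.
For any allocation, (\ref{eq:inverse}) gives $\E[R(\Gamma)]=\int_1^\infty[1-F(\theta(v))]\,dv/v$, and the definition of $g$ gives
\begin{align}
\frac{1-F(\theta(v))}{v}+\frac{\lambda}{\theta_0(v)}
\leq\frac{1-F(\theta_0(v))}{v}+\frac{\lambda}{\theta(v)}.
\end{align}
Integrate, and use $\int dv/\theta\leq P=\int dv/\theta_0$.
\end{IEEEproof}

For the densities of Section~\ref{sec:ray}, (\ref{eq:Lphi}) shows that the limiting ceiling on $(0,\gamma_o]$ is
\begin{align}
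\Pi_0\bigl(\Lambda(\gamma)\bigr)=\frac{1-F(\gamma)-\gamma f(\gamma)}{\gamma^2f(\gamma)}.
\end{align}
This is the rate-maximizing solution of \cite{shamai03}, as observed in \cite[Sec.~VIII]{ng09}.
By (\ref{eq:odes}), the power densities also converge in the interior of the limiting active interval.

\section{Conclusions}
\label{sec:concl}

We derived the distortion-minimizing allocation for Gaussian layered broadcast coding by choosing a decoding threshold for each increment of rate.
Every increment solves the same scalar problem, the minimization of $F(\gamma)+\lambda/\gamma$.
Later increments face a higher price and so choose higher thresholds, which is the order that successive decoding requires.
The total power sets only the starting price, and this is why the power ceilings do not depend on it.
The optimality proved here is within the layered broadcast scheme, as in \cite{ng09,tian08}.
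We have not considered other source-channel codes, or general convex costs under continuous fading.

\appendix[Limit of Discrete Layers]

\emph{Cumulative power and distortion.}
Let $\Gamma_n\to\Gamma$ in distribution, with $b$ and $P$ fixed, and mark the quantities of $\Gamma_n$ by a subscript $n$.
We show that the minimum expected distortions converge, and that $T_n^*(\gamma)\to T^*(\gamma)$ at every continuity point $\gamma>0$ of $T^*$.

Fix $\lambda$, and pass to any subsequence along which $g_n(\lambda)$ has a limit $h\in[\lambda,\infty]$.
If $x<h$ and $y$ are positive finite continuity points of $F$, then
\begin{align}
F(x)+\lambda/h\leq\liminf m_n(\lambda)\leq\limsup m_n(\lambda)\leq F(y)+\lambda/y.
\end{align}
Letting $x\uparrow h$ and $y\uparrow g(\lambda)$ shows that $h$ is a minimizer in (\ref{eq:m}).
Hence $m_n\to m$ everywhere, and $g_n\to g$ at the continuity points of $g$.
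Since $g_n(\lambda)\geq\lambda$, dominated convergence gives $\Pi_n\to\Pi$.
The functions $m_n$ and $\Pi_n$ are monotone with continuous limits, so they converge locally uniformly.
As $\Pi$ is strictly decreasing near $\lambda_P$, the roots of $\Pi_n=P$ tend to $\lambda_P$, and (\ref{eq:EDopt}) converges.

Next, $\Lambda_n(\gamma)$ is the length of $\{\lambda\in(0,\gamma]:g_n(\lambda)\leq\gamma\}$.
It tends to $\Lambda(\gamma)$ whenever $\{\lambda:g(\lambda)=\gamma\}$ has length zero, which excludes only countably many $\gamma$.
At the other $\gamma$, (\ref{eq:Topt}) converges; when $\Lambda(\gamma)=0$ this uses $\Pi(0+)=\infty$.
Monotonicity extends the convergence to all continuity points of $T^*$.

\emph{Power of a single layer.}
Assume the hypotheses of Corollary~\ref{cor:cont}.
Round $\Gamma$ down to the grid $\gamma_i=i\Delta$, $0\leq i\leq M$, where $\Delta\to0$ and $M\Delta\to\infty$.
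Fix $\gamma\in(\gamma_P,\gamma_o)$ and let $i=\lceil\gamma/\Delta\rceil$.
We show that the optimal power $P_i^*$ of layer~$i$ satisfies $P_i^*/\Delta\to\rho^*(\gamma)$.

For grid points inside $(\gamma_P,\gamma_o)$, lines $k$ and $k+1$ of (\ref{eq:lines}) cross at
\begin{align}
\label{eq:mu}
\mu_k=\int_{\gamma_k}^{\gamma_{k+1}}\phi(s)\,\frac{ds}{s^2}\bigg/\int_{\gamma_k}^{\gamma_{k+1}}\frac{ds}{s^2}.
\end{align}
These averages of $\phi$ increase strictly with $k$.
Choose $\gamma_P<\gamma'<\gamma<\gamma''<\gamma_o$.
By the first part, the discrete minimizers at the prices $\phi(\gamma')$ and $\phi(\gamma'')$ tend to $\gamma'$ and $\gamma''$.
So for small $\Delta$, the minimizers at all intermediate prices lie in $(\gamma_P,\gamma_o)$, and line $i$ forms the envelope exactly on $[\mu_{i-1},\mu_i]$.
The discrete ceilings $U_\Delta(\gamma_{i-1})$ and $U_\Delta(\gamma_i)$ both tend to $\Pi(\phi(\gamma))=U(\gamma)<P$.
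Thus, for small $\Delta$, (\ref{eq:Udisc}) gives
\begin{align}
P_i^*=U_\Delta(\gamma_{i-1})-U_\Delta(\gamma_i)
=\biggl[\Bigl(\frac{\mu_i}{\mu_{i-1}}\Bigr)^{\frac1{1+b}}-1\biggr]\Bigl(U_\Delta(\gamma_i)+\frac1{\gamma_i}\Bigr).
\end{align}
Expanding $\phi$ about $\gamma_i$ in (\ref{eq:mu}) gives $\mu_i-\mu_{i-1}=\phi'(\gamma)\Delta+o(\Delta)$.
Therefore $P_i^*/\Delta\to\kappa(\gamma)\bigl(U(\gamma)+1/\gamma\bigr)$, which is $\rho^*(\gamma)$ by (\ref{eq:odes}).

\end{document}
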